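# Exact Step Size Ranges of an Inertial Method for Bilevel Variational Inequalities with Fixed Point and Minimizer Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how long the gradient step can be in the inertial method of Yimer, Kumam, Gebrie and Wangkeeree. The method solves a strongly monotone, Lipschitz variational inequality over the constrained minimizers of a convex function that are also fixed by finitely many nonexpansive mappings. We assume that such points exist and that the gradient is $L$-Lipschitz on the whole Hilbert space. For a constant step $\lambda$, Mann parameter $\beta\in(0,1)$ and damping parameter $\rho\in[0,1)$, the method converges strongly for all data if and only if $\beta\lambda L\le2$ and $(1-\rho)\lambda L<2$. The interior of this range remains valid for variable steps that stay away from zero and whose upward increments vanish. If $\rho>0$ and the steps may jump, the exact bound on $\lambda_nL$ drops to $2+2\rho(1-\beta)/(1-\beta+\beta\rho)$, which is less than $4$. Keeping the steps above a small number $a$ raises this bound by an amount of exact order $\sqrt{aL}$.

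**Keywords:** bilevel variational inequality; minimization problem; fixed point problem; step size; under-relaxation

## 1. Introduction

A bilevel variational inequality is one whose feasible set is the solution set of another problem. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:H\to H$ be a mapping, $f$ a convex function with $L$-Lipschitz gradient, and $U_1,\dots,U_M$ nonexpansive mappings on $C$. Yimer et al. [1] studied the following problem, called BVIPO-FM:

$$\text{find }\bar x\in\Omega\text{ such that }\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\Omega,\qquad \Omega=\operatorname*{argmin}_Cf\cap\bigcap_{j=1}^M\operatorname{Fix}U_j. \tag{1}$$

Their method is of hybrid steepest descent type [2]. From an inertial point $z_n$, it takes a gradient-projection step of length $\lambda_n$. It then takes the longest of $M$ Mann steps with parameter $\beta_n$, and averages the result with $z_n$, which receives weight $\rho_n$. They prove strong convergence when $\lambda_n$ converges and stays in a compact subset of $(0,2/L)$.

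In the experiments of [1], the damping $\rho_n$ only slows the method, and $\beta_n$ plays no part in the step size condition. This leads to our question: *how much longer can the gradient step be because of these two parameters, and does it matter that $\lambda_n$ converges?*

Steps beyond $2/L$ have been studied in two ways. The first keeps the iteration Fejér monotone. Under-relaxed forward–backward and Davis–Yin splitting converge for steps below $4/L$ [3–5], and there are general rules for composing conically averaged mappings [4,6] and relaxed cutters [7]. For constant $\beta$ and $\rho$, the rule in [6, Theorem 4.2] shows that the damped lower-level step is averaged when $\lambda L<\sigma$, where

$$\sigma=2+\frac{2\rho(1-\beta)}{1-\beta+\beta\rho}<4. \tag{2}$$

The second way applies to pure minimization, where the objective decreases. There Salzo [8] allows arbitrary steps and relaxations, bounded away from zero, with $\sup_n(1-\rho_n)\lambda_nL<2$. In (1), however, a Mann step may increase $f$ and a long gradient step may increase the distance to the solution, so neither argument reaches beyond $\sigma$.

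Under the assumptions of Section 3, we prove the following.

- Constant parameters give convergence for all data exactly when $\beta\lambda L\le2$ and $(1-\rho)\lambda L<2$ (Theorem 2). This range is not bounded by any fixed multiple of $1/L$.
- Inside this range, the steps need not converge. It suffices that they stay away from zero and that their upward increments tend to zero (Theorem 1).
- For $\rho>0$ and steps that may jump, $\sigma/L$ is the exact bound, and it is itself allowed (Theorem 3). Thus a single nonexpansive mapping destroys the tolerance of jumps found in [8].

For instance, let $\beta=1/10$ and $\rho=9/10$. The condition in [1] is $\lambda L<2$. The exact conditions are $\lambda L<20$ for constant steps and $\lambda_nL\le40/11$ for arbitrary steps bounded away from zero. To our knowledge, neither characterization is in the literature.

Our Lyapunov function adds a Bregman distance of $f$ to the squared distance. This type of function comes from work on continuous gradient-projection dynamics [9–11]. Here its weight has to be tuned to all three parameters.

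## 2. Preliminary

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $t_+=\max\{t,0\}$. Recall that $y=P_C(x)$ if and only if $y\in C$ and $\langle x-y,y-v\rangle\ge0$ for all $v\in C$. The next two lemmas are standard [12].

**Lemma 1.** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. For all $x,y\in H$,*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2,\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

**Lemma 2.** *Let $U:C\to H$ be nonexpansive.*

(i) *$\operatorname{Fix}U$ is closed and convex, and $\langle y-Uy,y-p\rangle\ge\frac12\|y-Uy\|^2$ for all $y\in C$ and $p\in\operatorname{Fix}U$.*

(ii) *If $y_n\in C$, $y_n\rightharpoonup q$ and $y_n-Uy_n\to0$, then $q\in\operatorname{Fix}U$.*

**Lemma 3** ([13])**.** *Let $W_n\ge0$ satisfy $W_{n+1}\le(1-\omega_n)W_n+\omega_n\chi_n$ for large $n$, where $\omega_n\in[0,1]$, $\sum\omega_n=\infty$ and $\limsup\chi_n\le0$. Then $W_n\to0$.*

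## 3. Main Result

We make the following assumptions.

**(A1)** $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz.

**(A2)** $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz on $H$.

**(A3)** Each $U_j:C\to H$ is nonexpansive, and $\Omega\ne\emptyset$.

Then (1) has a unique solution $\bar x$. We impose (A2) on all of $H$, rather than on $C$ as in [1], because the method evaluates $\nabla f$ at points that may lie outside $C$.

---

**Algorithm 1** (the method of [1], with wider parameter conditions)

**Initialization:** Take $x_0,x_1\in C$ and parameters such that

- **(C1)** $0\le\theta<1$ and $\mu>0$;
- **(C2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\varepsilon_n=o(\alpha_n)$;
- **(C3)** $0<\inf\beta_n\le\sup\beta_n<1$ and $0\le\rho_n\le\sup\rho_n<1$;
- **(C4)** $0<\inf\lambda_n\le\sup\lambda_n<\infty$.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set $z_n=x_n+\theta_n(x_n-x_{n-1})$.

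**Step 2.** Set $y_n=P_C(z_n-\lambda_n\nabla f(z_n))$.

**Step 3.** Among the points $(1-\beta_n)y_n+\beta_nU_jy_n$, let $t_n$ be one that is farthest from $y_n$.

**Step 4.** Set $x_{n+1}=\rho_nz_n+(1-\rho_n)t_n-\alpha_n\mu F(t_n)$.

---

**Definition 1.** *Fix $L>0$. Sequences $(\lambda_n,\beta_n,\rho_n)$ satisfying (C3) and (C4) are* universal *if $x_n\to\bar x$ for every problem satisfying (A1)–(A3) and for all remaining choices allowed in Algorithm 1.*

Put $p=\bar x$. For $\gamma\ge0$, define

$$D(x)=f(x)-f(p)-\langle\nabla f(p),x-p\rangle,\qquad V_\gamma(x)=\tfrac12\|x-p\|^2+\tfrac\gamma LD(x).$$

The function $V_\gamma$ is convex, its gradient is $(1+\gamma)$-Lipschitz, and

$$\tfrac12\|x-p\|^2\le V_\gamma(x)\le\tfrac{1+\gamma}2\|x-p\|^2.$$

Consider one iteration, omit the index $n$, and let $U$ be the mapping selected in Step 3. Set

$$s=\lambda L,\quad h=1-\rho,\quad g=\lambda(\nabla f(z)-\nabla f(p)),\quad u=z-g-y,\quad r=y-Uy,$$

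$$d=z-t=g+u+\beta r,\qquad k=r-(d-g)=(1-\beta)r-u,\qquad w=z-hd.$$

Thus the next iterate is $w-\alpha\mu F(t)$. Finally, let

$$S=\Big(\langle g,z-p\rangle-\tfrac1s\|g\|^2\Big)+\langle u,y-p\rangle+\beta\Big(\langle r,y-p\rangle-\tfrac12\|r\|^2\Big),$$

$$Q(g,d)=\Big(\frac1s-\frac\beta2\Big)\|g\|^2+\Big(\frac\gamma s-1+\beta\Big)\langle g,d\rangle+\frac{2-\beta-h-h\gamma}2\|d\|^2. \tag{3}$$

**Lemma 4.** *The three terms of $S$ are nonnegative, and*

$$V_\gamma(w)\le V_\gamma(z)-h\Big[S+\tfrac\beta2\|k\|^2+Q(g,d)\Big]. \tag{4}$$

**Proof.** The first and third terms are nonnegative by Lemmas 1 and 2. For the second,

$$\langle u,y-p\rangle=\langle z-\lambda\nabla f(z)-y,y-p\rangle+\lambda\langle\nabla f(p),y-p\rangle\ge0,$$

by the projection inequality and the optimality of $p$ on $C$.

Since $z-p=(y-p)+(g+u)$, we have

$$\langle d,z-p\rangle=S+\tfrac1s\|g\|^2+\tfrac\beta2\|r\|^2+\langle u+\beta r,g+u\rangle. \tag{5}$$

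Substitute $u+\beta r=d-g$ and $g+u=d-\beta r$, and complete the square in $r$. This gives

$$\langle d,z-p\rangle=S+\tfrac\beta2\|k\|^2+\tfrac1s\|g\|^2+\langle d-g,d\rangle-\tfrac\beta2\|d-g\|^2.$$

Moreover,

$$\tfrac12\|w-p\|^2=\tfrac12\|z-p\|^2-h\langle d,z-p\rangle+\tfrac{h^2}2\|d\|^2,$$

and Lemma 1 yields

$$D(w)\le D(z)-\tfrac h\lambda\langle g,d\rangle+\tfrac{Lh^2}2\|d\|^2. \tag{6}$$

Adding $\gamma/L$ times (6) to the preceding identity proves (4). □

**Lemma 5.** *Let $s>0$, $\beta\in(0,1)$, $h\in(0,1]$ and $m=(1-\beta)(1-h)$.*

(i) *For fixed $s$ and $\gamma\ge0$, the form $Q$ is nonincreasing in $\beta$ and in $h$.*

(ii) *If $\gamma=\gamma^*(s):=s\,[m+\beta h(s-2)/2]$, then*

$$Q(g,d)=\Big(\frac1s-\frac\beta2\Big)\Big\|g-\frac{hs}2d\Big\|^2+\frac12\Big(1-\frac{hs}2\Big)\Big(1+\frac\gamma s\Big)\|d\|^2. \tag{7}$$

(iii) *The determinant of the $2\times2$ matrix of $Q$ is $\Theta/(4s)$, where*

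$$\Theta=(1-\beta h)(\sigma-s)+\gamma\,[2m+\beta h(s-2)]-\frac{\gamma^2}s,\qquad\sigma=2+\frac{2m}{1-\beta h}=\frac{4-2\beta-2h}{1-\beta h}. \tag{8}$$

**Proof.** We have $\partial_\beta Q=-\frac12\|d-g\|^2$ and $\partial_hQ=-\frac{1+\gamma}2\|d\|^2$, which gives (i).

For (ii), insert $\gamma/s=1-\beta-h(1-\beta s/2)$ into (3) and compare coefficients.

For (iii), expand $\Theta=(2-\beta s)(2-\beta-h-h\gamma)-s(\gamma/s-1+\beta)^2$. □

The number $\sigma$ in (8) is the one in (2). It satisfies $\sigma\max\{\beta,h\}<2$ when $h<1$.

**Proposition 1.** *Let $\{\gamma_n\}\subset[0,\infty)$ be bounded, and let $Q_n$ be the form (3) with parameters $\gamma_n,s_n,\beta_n,h_n$. Suppose that, for some $c>0$, one of the following holds for all large $n$ and all vectors $g,d$:*

**(Q1)** *$Q_n(g,d)\ge c(\|g\|^2+\|d\|^2)$, and $\limsup(\gamma_{n+1}-\gamma_n)\le0$;*

**(Q2)** *$Q_n(g,d)\ge c\|d\|^2$, and $\gamma_n$ is constant.*

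*Then $(\lambda_n,\beta_n,\rho_n)$ is universal.*

**Proof.** Throughout, $n$ is large and $K$ denotes constants independent of $n$. Put

$$W_n=V_{\gamma_n}(x_n),\qquad E_n=\|z_n-p\|,\qquad R_n=\|g_n\|+\|r_n\|+\|d_n\|,$$

$$\Delta_n=h_n\Big[S_n+\tfrac{\beta_n}2\|k_n\|^2+Q_n(g_n,d_n)\Big].$$

We first show that $\Delta_n$ controls the residual $R_n$, even under (Q2). By (C3) and (4),

$$S_n+\|k_n\|^2+\|d_n\|^2\le K\Delta_n,\qquad \Delta_n\le V_{\gamma_n}(z_n)\le KE_n^2. \tag{9}$$

Since $p=P_C(p-\lambda_n\nabla f(p))$, we have $\|y_n-p\|\le KE_n$. Using $u_n=(1-\beta_n)r_n-k_n$ and Lemma 2(i), we get

$$S_n\ge\langle u_n,y_n-p\rangle\ge\tfrac{1-\beta_n}2\|r_n\|^2-K\|k_n\|E_n.$$

Together with (9) and $g_n=d_n-r_n+k_n$, this gives

$$R_n^2\le K\Delta_n^{1/2}E_n,\qquad R_n\le KE_n. \tag{10}$$

Next, we claim that

$$V_{\gamma_{n+1}}(w_n)\le V_{\gamma_n}(z_n)-\tfrac12\Delta_n. \tag{11}$$

Under (Q2), this follows from (4). Under (Q1), we also have $\|g_n\|^2\le K\Delta_n$. Hence, by convexity,

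$$D(z_n)\le\tfrac1{\lambda_n}\langle g_n,z_n-p\rangle\le\tfrac1{\lambda_n}\Big(S_n+\tfrac1{s_n}\|g_n\|^2\Big)\le K\Delta_n,$$

and (6) gives $D(w_n)\le K\Delta_n$. Replacing $\gamma_n$ by $\gamma_{n+1}$ on the left of (4) therefore adds at most $K(\gamma_{n+1}-\gamma_n)_+\Delta_n\le\Delta_n/2$. This proves (11).

We now include the upper-level step. We have

$$\|\nabla V_{\gamma_{n+1}}(w_n)-(z_n-p)\|\le KR_n,\quad\|F(t_n)-F(z_n)\|\le\kappa R_n,\quad\|F(t_n)\|\le K(1+E_n).$$

By strong monotonicity,

$$\langle\nabla V_{\gamma_{n+1}}(w_n),F(t_n)\rangle\ge\eta E_n^2+\langle F(p),z_n-p\rangle-KR_n(1+E_n).$$

Also, $V_{\gamma_n}(z_n)\le W_n+K\varepsilon_nE_n$, by convexity and Step 1. Apply the descent inequality of Lemma 1 to $V_{\gamma_{n+1}}$ at $x_{n+1}=w_n-\alpha_n\mu F(t_n)$, and use (11). We obtain

$$\begin{aligned}W_{n+1}\le{}&W_n-\tfrac12\Delta_n-\alpha_n\mu\big(\eta E_n^2+\langle F(p),z_n-p\rangle\big)\\&+K\alpha_nR_n(1+E_n)+K(\alpha_n^2+\varepsilon_n)(1+E_n)^2.\end{aligned}$$

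By (10) and Young's inequality with exponents $4$ and $4/3$,

$$K\alpha_nR_n(1+E_n)\le K\alpha_n\Delta_n^{1/4}(1+E_n)^{3/2}\le\tfrac14\Delta_n+K\alpha_n^{4/3}(1+E_n)^2.$$

Thus, with $\zeta_n=K(\alpha_n^{1/3}+\varepsilon_n/\alpha_n)\to0$,

$$W_{n+1}\le W_n-\tfrac14\Delta_n-\alpha_n\mu\big(\eta E_n^2+\langle F(p),z_n-p\rangle\big)+\alpha_n\zeta_n(1+E_n^2).$$

Eventually $\zeta_n\le\mu\eta/4$. Moreover, there is $\nu\in(0,1)$ with $\nu W_n\le\frac{\mu\eta}2(E_n^2+\varepsilon_n^2)$. Therefore

$$W_{n+1}\le(1-\nu\alpha_n)W_n+\alpha_n\vartheta_n, \tag{12}$$

where

$$\vartheta_n=\mu\langle F(p),p-z_n\rangle-\frac{\mu\eta}4E_n^2-\frac{\Delta_n}{4\alpha_n}+\zeta_n+\frac{\mu\eta}2\varepsilon_n^2.$$

It remains to show that $\limsup\vartheta_n\le0$. Suppose that $\vartheta_n\ge c_0>0$ along a subsequence. Along it, $E_n$ and $\Delta_n/\alpha_n$ are bounded, so $R_n\to0$ by (10). In particular, $z_n-y_n=d_n-\beta_nr_n\to0$. Passing to a further subsequence, $z_n\rightharpoonup q$ and $y_n\rightharpoonup q\in C$.

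Step 3 gives $\|y_n-U_jy_n\|\le\|r_n\|\to0$ for every $j$, so $q\in\bigcap_j\operatorname{Fix}U_j$ by Lemma 2(ii). For $x\in C$, convexity and the projection inequality give

$$f(y_n)-f(x)\le\langle\nabla f(y_n),y_n-x\rangle\le(L+1/\lambda_n)\|z_n-y_n\|\,\|y_n-x\|\to0.$$

By weak lower semicontinuity, $q$ minimizes $f$ on $C$. Hence $q\in\Omega$, and

$$c_0\le\mu\langle F(p),p-q\rangle\le0,$$

a contradiction. Lemma 3 applied to (12) now gives $W_n\to0$, that is, $x_n\to\bar x$. □

**Theorem 1.** *Assume (C3) and (C4). The sequences $(\lambda_n,\beta_n,\rho_n)$ are universal if*

$$\limsup(\lambda_{n+1}-\lambda_n)\le0\quad\text{and}\quad L\,(\limsup\lambda_n)\max\{\limsup\beta_n,\ 1-\liminf\rho_n\}<2.$$

**Proof.** Choose $\beta<1$, $h\le1$ and $0<s'<s''$ with $s''\max\{\beta,h\}<2$, such that eventually $\beta_n\le\beta$, $h_n\le h$ and $s_n\in[s',s'']$. For these $\beta$ and $h$, put $\gamma(s)=\gamma^*(s)_+$. This function is continuous and nondecreasing.

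The form (3) with parameters $\gamma(s),s,\beta,h$ is positive definite for every $s\in[s',s'']$. Indeed, if $\gamma^*(s)\ge0$, this follows from (7). Otherwise $s<2\le\sigma$ and $\gamma(s)=0$, so $\Theta>0$, while the coefficient of $\|g\|^2$ is positive.

By compactness and Lemma 5(i), the inequality in (Q1) holds for $\gamma_n=\gamma(s_n)$. Monotonicity and uniform continuity of $\gamma$ on $[s',s'']$ give $\limsup(\gamma_{n+1}-\gamma_n)\le0$. Proposition 1 applies. □

**Theorem 2.** *Constant parameters $\lambda>0$, $\beta\in(0,1)$ and $\rho\in[0,1)$ are universal if and only if*

$$\beta\lambda L\le2\qquad\text{and}\qquad(1-\rho)\lambda L<2.$$

**Proof.** If both inequalities are strict, apply Theorem 1. If $\beta s=2$ and $hs<2$, then $\gamma^*(s)=s(1-\beta)>0$, and (7) becomes

$$Q=\tfrac12(1-hs/2)(2-\beta)\|d\|^2.$$

Hence (Q2) holds. Necessity is proved in Examples 1 and 2 of Section 5. □

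**Theorem 3.** *Let $\beta_n\equiv\beta\in(0,1)$ and $\rho_n\equiv\rho\in(0,1)$. Put $m=\rho(1-\beta)$, and let $\sigma$ be given by (2).*

(i) *If $0<aL<m/4$ and $bL\le\sigma+m^{3/2}\sqrt{aL}$, then every step sequence in $[a,b]$ is universal.*

(ii) *There are $K_*,s_*>0$, depending only on $\beta$ and $\rho$, with the following property. If $0<aL\le s_*$ and $bL\ge\sigma+K_*\sqrt{aL}$, then some two-valued step sequence in $[a,b]$ is not universal.*

(iii) *All step sequences with $0<\inf\lambda_n\le\sup\lambda_n\le b$ are universal if and only if $bL\le\sigma$.*

**Proof.** For (i), take the constant $\gamma=\sqrt{maL}<m/2$. The coefficient of $\|d\|^2$ in (3) is positive, because $2-\beta-h>\rho>\gamma$.

If $aL\le s\le2$, then (8) gives

$$\Theta\ge2m-2\gamma-m>0.$$

If $2\le s\le\sigma+m\gamma$, then

$$\Theta\ge-m\gamma+2m\gamma-\gamma^2/2>0.$$

Thus $Q$ is positive definite for $s\in[aL,bL]$, uniformly by compactness, and (Q2) holds.

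Part (ii) is proved in Example 3. Part (iii) follows from (i) and (ii) by taking $a$ small. □

**Remark 1.** *Under (A2), Theorem 1 contains the convergence theorem of [1], without its restriction on $\mu$ and without convergence of $\lambda_n$ or $\rho_n$. For $\rho=0$, Theorem 2 shows that the bound $2/L$ cannot be improved. Damping is therefore what makes longer steps possible.*

## 4. Applications

In the special cases of BVIPO-FM considered in [1], the mappings $U_j$ are typically averaged. This enlarges the guaranteed range.

**Corollary 1.** *Assume (A1)–(A3). Suppose that $U_j=(1-\omega)I+\omega N_j$, where $\omega\in(0,1]$ and each $N_j:C\to H$ is nonexpansive. With constant parameters $\lambda>0$, $\beta\in(0,1)$ and $\rho\in[0,1)$, Algorithm 1 converges strongly to $\bar x$ whenever*

$$\omega\beta\lambda L\le2\qquad\text{and}\qquad(1-\rho)\lambda L<2.$$

**Proof.** We have $\operatorname{Fix}N_j=\operatorname{Fix}U_j$ and $(1-\beta)I+\beta U_j=(1-\omega\beta)I+\omega\beta N_j$. Apply Theorem 2 to the mappings $N_j$ with Mann parameter $\omega\beta$. □

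The corollary covers the following lower-level problems.

(a) *Equilibrium problems.* The resolvents of monotone bifunctions satisfying the conditions of [14] are firmly nonexpansive. Hence $\omega=1/2$.

(b) *Variational inequalities.* Let $U_j=P_C(I-\varsigma F_j)$, where $F_j:H\to H$ is $\nu$-inverse strongly monotone and $0<\varsigma<2\nu$. By [15], we may take $\omega=2\nu/(4\nu-\varsigma)$.

(c) *Common minimizers.* In (b), take $F_j=\nabla f_j$, where $f_j$ is convex with $L'$-Lipschitz gradient. Then $\omega=2/(4-\varsigma L')$.

## 5. Examples

We now prove the necessity statements. In all the examples, $M=1$, $U$ maps $C$ into $C$, $\theta=0$, $\mu=1/4$, $x_0=x_1$, and $\alpha_n\le h$. In Examples 1–3, the only hypothesis of [1] that fails is the one on $\lambda_n$.

**Example 1** (constant steps with $hs\ge2$)**.** Let $H=C=\mathbb R$, $f(x)=Lx^2/2$, $U=I$ and $F(x)=x-1$, so that $\bar x=0$. The numbers $v_n=(-1)^{n+1}x_n$ satisfy

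$$v_{n+1}=\big(hs-1-\alpha_n\mu(s-1)\big)v_n+(-1)^n\alpha_n\mu.$$

Following a device used by Suzuki [16] for Halpern's iteration, take $\alpha_n=c/n$ for even $n$ and $\alpha_n=c/n^2$ for odd $n$. Put $v_*=1/(s-1)$ and $v_1=v_*$. Choose $c$ so small that $\alpha_n\mu(s-1)\le1$ and $2\mu\sum_{n\text{ odd}}\alpha_n\le v_*/2$.

As long as $v_n\ge0$, we have

$$v_{n+1}-v_*\ge\big(1-\alpha_n\mu(s-1)\big)(v_n-v_*)-2\alpha_n\mu\,\mathbf 1_{\{n\text{ odd}\}}.$$

By induction, $v_n\ge v_*/2$ for all $n$. Hence $x_n\not\to0$.

The next two examples share a planar construction. Identify $\mathbb R^2$ with $\mathbb C$, and let $\delta>0$ be small. For real $\phi$, let $H_\phi$ be the closed half-plane of points with argument in $[\delta\phi,\delta\phi+\pi]$. Given $\phi_1\le\phi_2$ and $\tau\ge0$, define

$$f(z)=\tfrac L2(\operatorname{Im}z)^2,\quad C=H_{\phi_1},\quad U(y)=P_C\big(e^{i\delta\tau}(2P_{H_{\phi_2}}y-y)\big),\quad F=I,\quad\alpha_n=\frac{\delta^3}n.$$

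The mapping $U$ is nonexpansive and $0\in\Omega$, so $\bar x=0$. For real $\xi$ and $s>0$, put

$$\hat u=\big(\phi_1-(1-s)\xi\big)_+,\quad\hat y=(1-s)\xi+\hat u,\quad\hat r=2(\phi_2-\hat y)_++\tau,\quad\hat d=s\xi-\hat u-\beta\hat r,$$

$$G=s\xi^2+\tfrac\beta2\hat r^2-(\hat u+\beta\hat r)(s\xi-\hat u)-\tfrac h2\hat d^2.$$

**Lemma 6.** *If $x_n\ne0$ has argument $\delta\xi$ and $\lambda_nL=s$, then $x_{n+1}$ has argument $\delta\xi^+$, where*

$$\xi^+=\xi-h\hat d+O(\delta),\qquad\log\frac{|x_{n+1}|}{|x_n|}=-h\delta^2G+O(\delta^3).$$

*The error terms are uniform in $n$ and for bounded $\xi,s,\phi_1,\phi_2,\tau$.*

**Proof.** All the mappings are positively homogeneous, so we may take $z=x_n=e^{i\delta\xi}$. Then $g=is\sin(\delta\xi)$. The point $z-g$ has modulus $1+O(\delta^2)$ and argument $\delta(1-s)\xi+O(\delta^3)$.

On a point with argument $\psi=O(\delta)$, the projection $P_C$ replaces $\psi$ by $\max\{\psi,\delta\phi_1\}$ and multiplies the modulus by $1+O(\delta^2)$. The reflection $2P_{H_{\phi_2}}-I$ preserves the modulus and adds $2(\delta\phi_2-\psi)_+$ to the argument. The outer projection in $U$ is then inactive. Consequently $|Uy|=|y|$ and, up to errors $O(\delta^2)$,

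$$g=i\delta s\xi,\qquad u=-i\delta\hat u,\qquad r=-i\delta\hat r,\qquad d=i\delta\hat d.$$

All three terms of $S$ vanish exactly. The first vanishes by the form of $f$, the second because $C$ is a cone, and the third because $|Uy|=|y|$. Hence (5) gives

$$|w|^2=1-2h\langle d,z\rangle+h^2|d|^2=1-2h\delta^2G+O(\delta^3).$$

Also $w=1+i\delta(\xi-h\hat d)+O(\delta^2)$ and $x_{n+1}=w+O(\delta^3)$. Both formulas follow. □

**Example 2** (constant steps with $\beta s>2$, for any $\rho\in[0,1)$)**.** Take $\phi_1=\phi_2=1-\beta s$, $\tau=s$ and $x_1=e^{i\delta}\in C$. For $\xi$ near $1$, we have $\hat u>0$, $\hat y=\phi_1$, $\hat r=s$ and $\hat d=\xi-1$. At $\xi=1$,

$$G=s(1-\beta s/2)<0.$$

Choose a closed interval $J$ centered at $1$ on which these formulas hold and $G<0$. By Lemma 6,

$$\xi^+-1=\rho(\xi-1)+O(\delta).$$

For small $\delta$, the interval $J$ is therefore invariant, and $|x_n|$ grows geometrically. Together with Example 1, this completes the proof of Theorem 2.

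**Example 3** (jumping steps)**.** The idea is that one long step increases $|x_n|$, and that many short steps restore the direction of $x_n$ at a smaller cost.

Let $\beta,\rho\in(0,1)$, $\tau=\sqrt{aL}$ and $s\in[\sigma,\sigma+1]$. Put

$$q=\frac{s\rho}{1-\beta+\rho},\qquad\phi_1=1-s+(1-\beta)q,\qquad\phi_2=\phi_1+\frac q2,\qquad x_1=e^{i\delta}\in C.$$

The numbers $q$ and $s-q$ are bounded above and away from zero. The constants below depend only on $\beta$ and $\rho$. We take $\tau$ small, and afterwards $\delta$ small in terms of $\tau$.

Define the steps along the trajectory, whose arguments we write as $\delta\xi_n$. If $\xi_n\ge1$, take the long step $\lambda_n=s/L$. Otherwise, take the short step $\lambda_n=a$.

*Long steps.* At $\xi=1$ and $\tau=0$, we have $\hat u=(1-\beta)q$, $\hat r=q$ and $\hat d=s-q$. Using $\rho(s-q)=(1-\beta)q$, we obtain

$$\xi-h\hat d=1-h(s-q)=\phi_2+\frac q2,$$

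$$G=s-\frac{hs^2}2-\rho sq+\frac{2-\beta-h}2q^2=s-\frac{s^2}\sigma\le-(s-\sigma). \tag{13}$$

Both $\hat d$ and $G$ are Lipschitz in $(\xi,\tau)$ on bounded sets. Hence a long step from $\xi\in[1,1+\tau]$ has $G\le-(s-\sigma)+K\tau$, and it ends in $[\phi_2+q/4,\,1)$.

*Short steps.* Let $\xi\in[\phi_2+q/4,\,1)$ and $\lambda_nL=\tau^2$. Then $(1-\tau^2)\xi>\phi_2$, so $\hat u=0$, $\hat r=\tau$ and $\hat d=\tau^2\xi-\beta\tau$. It follows that

$$G\le K\tau^2,\qquad\tfrac12h\beta\tau\le\xi^+-\xi\le\tau.$$

After at most $K/\tau$ short steps, $\xi_n$ is back in $[1,1+\tau]$.

The trajectory thus consists of cycles of bounded length. By Lemma 6, each cycle increases $\log|x_n|$ by at least

$$h\delta^2(s-\sigma-K_1\tau)-O(\delta^3/\tau),$$

where $K_1$ does not depend on $s\in[\sigma,\sigma+1]$. Set $K_*=K_1+1$ and $s=\sigma+K_*\tau$, which is at most $\sigma+1$ for small $\tau$. For small $\delta$, the increase is a fixed positive amount, so $|x_n|\to\infty$. The steps take only the values $a$ and $s/L\le b$. This proves Theorem 3(ii).

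**Remark 2.** *The calculation (13) is valid for every $s>\sigma$. It shows that the damped lower-level step can increase the distance to the solution. Thus the part of Theorem 2 beyond $\sigma$ does not come from Fejér monotonicity.*

**Example 4** (the gradient structure is needed)**.** Let $H=C=\mathbb C$ and $F=I$. Replace $\nabla f$ by $Tz=\frac L2(1+i)z$, which is $1/L$-inverse strongly monotone but is not a gradient. Take $\lambda=4/L$, $\beta=1/2$ and $\rho=3/5$. These parameters satisfy the conditions of Theorem 2. For the rotation $Uz=e^{i\psi}z$,

$$w=\tfrac15\big(2-2i-(1+2i)e^{i\psi}\big)z.$$

For a suitable $\psi$, this multiplier has modulus $(2\sqrt2+\sqrt5)/5>1$. If all the $\alpha_n$ are small, the iterates diverge from every nonzero starting point.

## 6. Conclusions

We have found the exact step size range of the inertial method for BVIPO-FM, under (A1)–(A3), in two regimes. For constant parameters, the Mann parameter and the damping impose the separate conditions $\beta\lambda L\le2$ and $(1-\rho)\lambda L<2$. For $\rho>0$ and steps that may jump, the bound is $\sigma/L$. Some control of upward jumps, which is unnecessary below $2/L$, is therefore essential for long steps.

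These results concern convergence, and we do not claim that longer steps are faster. For steps confined to an interval $[a,b]$, we have determined the gain over $\sigma/L$ only up to constant factors and only for small $a$. Its exact value remains open.

## References

1. Yimer, S.E.; Kumam, P.; Gebrie, A.G.; Wangkeeree, R. Inertial method for bilevel variational inequality problems with fixed point and minimizer point constraints. *Mathematics* **2019**, *7*, 841.
2. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, 2001; pp. 473–504.
3. Giselsson, P. Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449.
4. Bartz, S.; Dao, M.N.; Phan, H.M. Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185.
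5. Aragón-Artacho, F.J.; Torregrosa-Belén, D. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. arXiv:2108.01318.
6. Giselsson, P.; Moursi, W.M. On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165.
7. Cegielski, A.; Reich, S.; Zalas, R. Regularity of the product of two relaxed cutters with relaxation parameters beyond two. arXiv:2502.06642.
8. Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. arXiv:1605.00952.
9. Antipin, A.S. Minimization of convex functions on convex sets by means of differential equations. *Differ. Equ.* **1994**, *30*, 1365–1375.
10. Bolte, J. Continuous gradient projection method in Hilbert spaces. *J. Optim. Theory Appl.* **2003**, *119*, 235–259.
11. Abbas, B.; Attouch, H. Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator. arXiv:1403.6312.
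12. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
13. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
14. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
15. Combettes, P.L.; Yamada, I. Compositions and convex combinations of averaged nonexpansive operators. arXiv:1407.5100.
16. Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **2009**, *92*, 602–613.
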